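# Occupancy and Computation: Hardness of Bayes-Optimal Exploration under Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of the optimal exploration/exploitation trade-off in the classical Bayesian model of reinforcement learning: a tabular Markov decision process with known costs and independent priors on its transition rows. In our instances, each row is either known or governed by its own uniformly distributed parameter. For every fixed $\delta\in(0,1/2)$, we prove that it is PSPACE-complete to decide whether the Bayes-optimal average cost over $T$ steps, with $T$ in unary, is at most $\delta$ or at least $1-\delta$. Hardness extends to full-support Dirichlet priors and to discounted costs.

We then show that, in the worst case, broad coverage of the state space is forced by computation even where it is statistically unnecessary. Assume that $k$-Clique has no randomized fixed-parameter algorithm. Then, for every small $\varepsilon>0$, each polynomial-time learner pays nearly maximal cost for $S^{1-\varepsilon}$ steps on some instances with $S$ states. On the same instances, an unrestricted learner attains nearly zero average cost within $S^{\varepsilon}$ steps and never visits more than $S^\varepsilon$ states. The exponent is tight, since a known algorithm that ignores the prior succeeds on them in $S^{1+\varepsilon}$ steps.

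## 1 Introduction

A reinforcement learning (RL) agent must decide how much of its environment to examine before relying on what it has found. Given a prior over environments, this question has an exact answer, the Bayes-optimal policy [12, 25]. Since that policy is difficult to compute, it is usually replaced by a tractable proxy, such as an exploration bonus, posterior sampling, or an information ratio [23, 30].

The occupancy information ratio (OIR) of Suttle, Koppel, and Liu [34] is one such proxy. It divides the average cost of a policy by a constant plus the entropy of its state occupancy measure, and it can be minimized by concave programming. Its authors ask whether reward can be weighed exactly against skepticism about the environment, and they express skepticism by favoring policies that spread over many states. A well-informed prior, however, may direct an agent to a tiny part of the state space. This leads to the following question:

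*Can any tractable rule approximate the optimal balance between exploration and exploitation, and can it avoid covering the state space when the optimal policy does?*

We study this question for independent conjugate priors on a tabular Markov decision process (MDP). This setting appears favorable. Inference amounts to counting, planning in a known model is a linear program, and no action reveals anything about another. For discounted bandits, the same independence yields the Gittins index [17]. Hardness results for partially observed and multi-model MDPs rely on hidden variables shared among many states, so they do not apply. To our knowledge, no inapproximability result was known for this model.

Our contributions are as follows.

- We prove that it is PSPACE-hard to distinguish instances where some learner has average cost at most $\delta$ after $\tau$ steps from instances where every learner has average cost at least $1-\delta$ even after $\tau^C$ steps (Theorem 1). Here $C$ and $\delta$ are arbitrary constants, each state has at most two actions, and all unknown parameters are independent and uniform. Corollary 1 gives PSPACE-completeness and treats full-support Dirichlet priors and discounting.

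- Assuming that $k$-Clique has no randomized fixed-parameter algorithm, we prove a gap of $S^\varepsilon$ versus $S^{1-\varepsilon}$ between unrestricted and polynomial-time learners (Theorem 2 and Corollary 2). The gap holds both for the number of steps and for the number of distinct states visited. The second exponent cannot exceed one on these instances (Remark 2).

- Under the same assumption, we obtain a tight inapproximability exponent for Minimum Monotone Satisfying Assignment on circuits (Corollary 3).

These are worst-case results. They rule out a general near-optimality guarantee for any polynomial-time exploration rule, including the OIR. They also supply a computational reason for the broad coverage that the OIR encourages.

Section 2 defines the model and Section 3 reviews related work. Section 4 develops a class of games and converts them into learning problems. Section 5 proves the hardness results, and Section 6 concludes.

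## 2 Problem Formulation

We first describe the learning problem, then the two kinds of instances that will be hard to tell apart.

**Bayes-Adaptive MDPs.** An *instance* is an explicitly listed MDP with $S$ states, an initial state $s_1$, at most two actions per state, and known costs $c(s,a)\in\{0,1\}$. Each transition row $p(\cdot|s,a)$ has one of two types.

- A *known* row is a given rational distribution.
- An *uncertain* row has two given successors and moves to the first with probability $\theta_{s,a}$.

The parameters $\theta_{s,a}$ are independent, uniform on $[0,1]$, and drawn once before the interaction begins.

A *learner* $\pi$ is any randomized, history-dependent rule for choosing actions. It knows the instance but not $\theta$. Define

$$
J_T(\pi)=\frac1T\,\mathbb E_\pi\Big[\sum_{t=1}^T c(s_t,a_t)\Big],\qquad J_T^*=\min_\pi J_T(\pi),
$$

where the expectation includes the draw of $\theta$. A *polynomial-time learner* is a randomized algorithm that receives the instance and $T$, and runs in time polynomial in $T$ and the size of the instance.

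**Coverage.** Let $\nu_t$ be the number of distinct states among $s_1,\dots,s_t$. The entropy of the empirical state occupancy measure at time $t$ is at most $\log\nu_t$. To measure what a learner achieves with limited coverage, define

$$
W_{T,Q}(\pi)=\frac1T\,\mathbb E_\pi\big|\{t\le T:\ c(s_t,a_t)=0,\ \nu_t\le Q\}\big|. \tag{1}
$$

If $T\le Q$, then $W_{T,Q}(\pi)=1-J_T(\pi)$.

**Definition 1.** An instance is *$(\tau,\delta)$-easy* if some learner never visits more than $\tau$ distinct states and has $J_T\le\delta$ for all $T\ge\tau$. It is *$(\tau,Q,\delta)$-hard* if $W_{T,Q}(\pi)\le\delta$ for every learner $\pi$ and all $T\ge\tau$.

Both properties are preserved when $\tau$ or $\delta$ increases or $Q$ decreases. A hard instance has $J_T^*\ge1-\delta$ whenever $\tau\le T\le Q$.

**Remark 1.** Known rows represent the agent's prior knowledge, and our reductions encode their inputs in them. Corollary 1 replaces them by concentrated Dirichlet priors. We make no claim about the special case in which every row has the same flat prior.

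## 3 Related Work

**Bayesian Reinforcement Learning.** MDPs with independent Dirichlet priors go back at least to Martin [25]; see [12, 16] for their history and [1] for approximate planning. For independent bandit arms, index policies are optimal under discounting [17], and constant-factor approximations are known for finite horizons [19]. For MDPs, the algorithm of Kolter and Ng [22] acts nearly Bayes-optimally on all but polynomially many steps, with a bound at least linear in $S$. Theorem 2 concerns the shorter horizons that such bounds leave open. Logarithmic approximations exist for active hypothesis testing when the hypotheses are listed explicitly and satisfy a separation condition [15].

**Hardness of Planning and Learning.** Finite-horizon partially observed MDPs are PSPACE-complete [29] and hard to approximate [24]. PSPACE-hardness also holds when the environment is drawn from an explicit list of MDPs [7, 33]. There, one observation can reveal the dynamics at distant states. The closest result with independent uncertainty is the PSPACE-completeness of the Canadian traveler problem [14], which concerns exact optimization and lets the traveler see an edge from either endpoint. Computational-statistical gaps are known for RL with function approximation [18, 20], where the state space is represented succinctly.

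**Sources of the Techniques.** Theorem 1 uses the interactive proof for PSPACE [31, 32]. It also uses the ideas of hash chains [27], hash-based arguments [21, 28], and the Fiat–Shamir transformation [13], with an analysis in the style of [2, 5]. Our contribution is to realize a hash function using independent uniform transition parameters, in a form that a memoryless environment can check. No cryptographic assumption is involved.

Theorem 2 uses the hashing gadget by which Marx [26] proved parameterized inapproximability for monotone circuits. We iterate it through a random map, in the spirit of randomized graph products [3]. Testing uniform coins by runs of successes comes from infinite-armed bandits [4].

## 4 Elements of the Reductions

Independence creates two obstacles. First, a parameter can be learned only by playing its row, so every use of a row is also an experiment on it. Second, the successor of a row cannot depend on how the agent arrived there. We handle both by placing all uncertain rows at the end of a short, repeated game.

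### 4.1 Audit Games

Fix an integer *scale* $Z\ge16$, and set

$$
\beta=Z^{-6},\qquad D=Z^9,\qquad U=Z^{10},\qquad B=Z^{11},\qquad \tau=Z^{34}. \tag{2}
$$

An *audit game* is a finite directed acyclic graph with a root, in which every path has fewer than $Z$ nodes. An inner node is either a *choice node* with at most two children, or a *chance node* with a rational distribution on its children. Choices among more options are implemented by balanced binary trees.

The leaves are *accept*, *reject*, and a set of *coins*. Coins are partitioned into *pools* of size $B$, and pools are partitioned into *blocks*. Each coin $z$ has an independent uniform parameter $\theta_z$. A *strategy* selects a child at each choice node as a function of the path so far.

**Definition 2.** Consider a deterministic procedure that adaptively requests at most $Z$ distinct pools and receives one coin from each. The game is *solvable* if some such procedure satisfies the following, whichever coins it receives:

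1. Every coin in a requested pool is reached with probability at least $1/Z$ by some strategy.
2. The procedure outputs a strategy that can reach at most $Z$ nodes and always ends at accept or at a received coin.

To *open* a block is to observe all its parameters. A set $G$ of coins is *losing* if every strategy ends outside $G\cup\{\text{accept}\}$ with probability at least $1/Z$. Subsets of losing sets are losing.

**Definition 3.** The game is *$Q$-sound* if, for every randomized procedure that adaptively opens at most $Q$ blocks, the set of opened coins with $\theta_z\le\beta$ is losing with probability at least $1-1/Z$.

Neither definition restricts computation.

### 4.2 From Games to MDPs

The *instance of a game* has one state for each node, an initial state *start*, and a state *penalty*. Its dynamics are as follows.

- At start, the agent either moves to the root or *resigns* by moving to reject.
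- Choice and chance nodes behave as in the game.
- Accept leads to start, and reject leads to penalty.
- Coin $z$ has one action, with an uncertain row. It *fails* and leads to penalty with probability $\theta_z$, and otherwise leads to start.
- Penalty leads to start with probability $1/D$, and otherwise to itself.

The cost is one at penalty and zero elsewhere. An *audit* is a passage from start through a leaf, and it lasts at most $Z$ steps.

**Lemma 1.** *The instance of a solvable game is $(\tau,5/Z)$-easy.*

*Proof.* The learner searches for reliable coins and then commits to a strategy that uses only those coins.

It runs the procedure of Definition 2. To answer a request, it tests the coins of the pool in order. A coin is tested by repeating a strategy that reaches it with probability at least $1/Z$, until the coin fails once or succeeds $U$ times. Tosses of other coins are ignored. The first coin with $U$ successes is returned.

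When the procedure finishes, the learner follows the output strategy forever. If a pool is exhausted, or if the search is unfinished after $Z^{33}$ steps, it completes the current audit and resigns forever. It therefore visits at most $Z^{33}+2Z+3\le\tau$ states.

For the analysis, draw in advance $U$ test tosses for every coin, independently given $\theta$. A coin passes with probability

$$
\int_0^1(1-\theta)^U\,d\theta=\frac1{U+1}.
$$

Given all test tosses, a coin that passes has expected parameter $1/(U+2)$. Each newly requested pool is independent of the earlier ones, so some pool is exhausted with probability at most

$$
Z\Big(1-\frac1{U+1}\Big)^B\le Ze^{-Z/2}\le\frac1Z.
$$

Without the time limit, the search uses at most $ZBU$ test tosses, and hence at most $Z^2BU=Z^{23}$ audits in expectation. An audit and its ensuing penalty have conditional expected length at most $Z+D\le2Z^9$. The expected duration of the search is thus at most $2Z^{32}$. By Markov's inequality, the time limit is exceeded with probability at most $2/Z$.

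The output strategy is a function of the test tosses. Each audit played with it therefore ends in a penalty with expected probability at most $1/(U+2)$. The first $T$ such audits have expected total cost at most $TD/(U+2)\le T/Z$. For $T\ge\tau$, adding the search time and the two failure events gives

$$
J_T\le\frac{Z^{33}}T+\frac1Z+\frac2Z+\frac1Z\le\frac5Z.\qquad\square
$$

**Lemma 2.** *The instance of a $Q$-sound game is $(\tau,Q,3/Z)$-hard.*

*Proof.* Fix a learner and $T\ge\tau$. Open a block when one of its coins is first visited, and include the opened parameters in the history. Let $G_t$ be the set of coins opened by time $t$ that have $\theta_z\le\beta$.

Simulating this process for $T$ steps, and halting before any $(Q+1)$st opening, is a procedure as in Definition 3. At most $\nu_t$ blocks have been opened by time $t$. Thus there is an event $\mathcal E$ of probability at least $1-1/Z$ on which $G_t$ is losing for every $t\le T$ with $\nu_t\le Q$.

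Call an audit *early* if it starts at a time $t\le T$ at which $G_t$ is losing. Condition on the history at its start and on the learner's private randomness. The learner then either resigns or follows a strategy. With probability at least $1/Z$, it arrives at reject, an unopened coin, or an opened coin with $\theta_z>\beta$. These lead to penalty with conditional probabilities $1$, $1/2$, and more than $\beta$, respectively. An early audit therefore leads to penalty with conditional probability at least $\beta/Z=Z^{-7}$.

Let $X$ count the early audits, and let $Y$ count those that lead to penalty. Then $\mathbb EX\le Z^7\,\mathbb EY$. All but possibly the last of these $Y$ penalties end before time $T$. Each step is an exit from penalty with conditional probability at most $1/D$, so

$$
\mathbb EY\le1+T/D\le2T/D.
$$

On $\mathcal E$, every step counted in (1) belongs to an early audit. Hence

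$$
W_{T,Q}\le\frac{Z\,\mathbb EX}{T}+\frac1Z\le\frac{2Z^8}{D}+\frac1Z=\frac3Z.\qquad\square
$$

It remains to construct games for which solvability and soundness are hard to distinguish.

## 5 Hardness Results

### 5.1 PSPACE-Hardness of Approximation

We use the following form of the protocol of Shamir [31], as simplified by Shen [32].

**Fact 1.** *There is a polynomial $q$ with the following property. Given a quantified Boolean formula $\Phi$ of length $n$ and a field $\mathbb F=\mathrm{GF}(2^b)$ with $b\le n$, one can construct in polynomial time a Boolean circuit $V$ with at most $q(n)$ inputs and gates. Its input is a transcript $(P_1,r_1,\dots,P_\rho,r_\rho)$, where $r_j\in\mathbb F$ and $P_j$ is a univariate polynomial over $\mathbb F$ of degree at most $q(n)$. There are polynomials $P_j^*$ of degree at most $q(n)$, determined by $\Phi$ and $r_1,\dots,r_{j-1}$, such that:*

1. *If $\Phi$ is true and $P_j=P_j^*$ for all $j$, then $V$ accepts.*
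2. *If $\Phi$ is false and $V$ accepts, then $P_j\ne P_j^*$ and $P_j(r_j)=P_j^*(r_j)$ for some $j$.*

The second property is the usual soundness argument. A false claim forces the prover to send a wrong polynomial, and the next claim is again false unless the challenge is a root of the difference.

**Theorem 1.** *Fix an integer $C\ge1$ and $\delta\in(0,1/2)$. Given an instance and an integer $\tau$ in unary, it is PSPACE-hard, under deterministic polynomial-time reductions, to distinguish $(\tau,\delta)$-easy instances from $(\tau,\tau^C,\delta)$-hard instances.*

*Proof.* We use the locations of reliable coins as hash values. A learner can find a hash value for any input, but is unlikely to find two inputs with a common value. A chain of these values will both commit the learner to a transcript and generate its challenges.

*Parameters.* Let $\Phi$ have length $n$, padded to be sufficiently large, and let $m=68C+2$. We take $Z$ to be the least power of two above a sufficiently large polynomial in $n$ that depends only on $q$. Let $\mathbb F$ have $B^m$ elements, and identify it with $[B]^m$. For large $n$,

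$$
m\le b=11m\log_2Z\le n,
$$

so Fact 1 applies. The field has polynomial size and can be constructed by exhaustive search.

Write the coefficients of $P_1,\dots,P_\rho$ in order as bits, followed by the values of the gates of $V$. Call this string $a_1,\dots,a_N$, and let $i_j$ be the position of the last bit of $P_j$. Alongside it consider field elements $h_0=0,h_1,\dots,h_N$, and set $r_j=h_{i_j}$.

Let $\Psi$ be the standard 3-CNF asserting that every gate value is correct and that $V$ accepts. Its variables are the $a_i$ and the bits of the $h_{i_j}$. Both $N$ and the number $|\Psi|$ of clauses are $O(q(n))$.

*Coins.* A *link* is a triple $x=(i,h,a)\in[N]\times\mathbb F\times\{0,1\}$, with $h=0$ if $i=1$. We call $h$ its *pointer*. Each link has a block of $m$ pools, and pool $u\in[m]$ consists of the coins $(x,u,e)$ for $e\in[B]$.

An element $h'=(h'(1),\dots,h'(m))\in\mathbb F$ is a *tag* of $x$ if

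$$
\theta_{(x,u,h'(u))}\le\beta\quad\text{for all }u\in[m].
$$

A fixed element is a tag with probability $\beta^m$. The expected number of tags of a link is $(B\beta)^m$.

*The game.* Play proceeds as follows.

1. The player announces $h_N$.
2. Chance selects a uniform clause of $\Psi$.
3. For $i=N,\dots,1$, the player names a link $x_i=(i,h_{i-1},a_i)$. With probability $1/(i+1)$, chance then draws a uniform $u\in[m]$ and ends play at the coin $(x_i,u,h_i(u))$. Otherwise play continues.
4. If no coin was selected, play ends at accept when the named values satisfy the clause, and at reject otherwise.

A node stores only the clause, the index $i$, the element $h_i$, the link being named, and one bit recording whether the clause has been satisfied. The game thus has $O(|\Psi|N|\mathbb F|^2)$ inner nodes and at most $2N|\mathbb F|mB$ coins. It can be built in polynomial time.

Play ends at each position $i$, or in step 4, with probability $1/(N+1)$. Under a fixed strategy, every possible play therefore has probability at least $1/(|\Psi|(N+1)m)$. Paths have $O(Nb)$ nodes, and a fixed strategy reaches $O(|\Psi|N(b+m))$ nodes. Since $b,m\le n$, we can choose the polynomial defining $Z$ to exceed these two quantities, as well as $|\Psi|(N+1)m$ and $q(n)$.

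*If $\Phi$ is true, the game is solvable.* Process $i=1,\dots,N$ in order. Let $a_i$ be the appropriate bit of $P_j^*$, or the appropriate gate value. In either case it is determined by the values already obtained. Request the $m$ pools of $(i,h_{i-1},a_i)$, and let the indices of the received coins form $h_i$.

By Fact 1, the resulting values satisfy $\Psi$. The strategy that names them always ends at accept or at a received coin. There are $Nm\le Z$ requests. Finally, any coin $((i,h,a),u,e)$ can be reached with probability $1/((N+1)m)$, by choosing $h_i$ with $h_i(u)=e$ and then naming $(i,h,a)$.

*If $\Phi$ is false, the game is $Q$-sound for $Q=\tau^C$.* Consider a procedure that opens the blocks of at most $Q$ links. The parameters of each newly opened link are independent of the past.

A *chain* is a sequence of opened links $x_1,\dots,x_i$, at positions $1,\dots,i$, in which the pointer of each link after the first is a tag of its predecessor. We define three bad events that can occur when a link $x$ is opened.

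- **(E1)** The link $x$ shares a tag with an earlier opened link.
- **(E2)** The pointer of an earlier opened link is a tag of $x$.
- **(E3)** Event (E1) has not occurred earlier, $x$ ends a chain at some position $i_j$, the polynomial $P_j$ encoded by this chain differs from $P_j^*$, and some root of $P_j-P_j^*$ is a tag of $x$.

In (E3), the chain is unique because the earlier links share no tags. It determines $P_j$ and $r_1,\dots,r_{j-1}$, and hence $P_j^*$, before the parameters of $x$ are seen.

For any two opening times, the expected number of shared tags is at most

$$
(B\beta)^m\beta^m=(B\beta^2)^m=Z^{-m}.
$$

At a given opening, (E2) has probability at most $Q\beta^m$ and (E3) has probability at most $q(n)\beta^m$. Since $Q=Z^{34C}$, the probability of any bad event is at most

$$
Q^2Z^{-m}+Q^2\beta^m+Q\,q(n)\beta^m\le3Q^2Z^{-m}=3Z^{-2}\le1/Z.
$$

Suppose that no bad event occurs, but that the set $G$ of opened coins with $\theta_z\le\beta$ is not losing. Every possible play has probability at least $1/Z$, so some strategy always ends in $G\cup\{\text{accept}\}$.

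For each clause, consider the play of this strategy in which no coin is selected. Chance could have ended this play at any $(x_i,u,h_i(u))$, so all those coins lie in $G$. The named links therefore form a chain whose last link has tag $h_N$. Since $h_N$ was announced before the clause was drawn and (E1) did not occur, the chain is the same for all clauses. Its values satisfy all of $\Psi$, so $V$ accepts its transcript.

Since (E2) did not occur, the links were opened in the order $x_1,\dots,x_N$. By Fact 1, there is a $j$ such that $P_j\ne P_j^*$ and $r_j=h_{i_j}$ is a root of their difference. This root is a tag of $x_{i_j}$, so (E3) occurred when $x_{i_j}$ was opened. This is a contradiction.

Lemmas 1 and 2 now prove the theorem, because $5/Z\le\delta$ for large $n$. $\square$

We next transfer the result to the customary formulations of Bayesian RL.

**Corollary 1.** *Fix $\delta\in(0,1/2)$.*

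1. *With $T$ in unary, deciding whether $J_T^*\le\delta$ or $J_T^*\ge1-\delta$ is PSPACE-complete.*
2. *The problem remains PSPACE-hard when all rows have independent Dirichlet priors with positive rational parameters.*
3. *For either class of priors, the same gap is PSPACE-hard for the optimal discounted cost $\min_\pi(1-\gamma)\,\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}c(s_t,a_t)$, with $1/(1-\gamma)$ in unary.*

*Proof.* Hardness in part 1 is Theorem 1 with $T=\tau$. For membership, an uncertain row that has moved to its first successor $u$ times in $v$ uses does so next with probability $(u+1)/(v+2)$. Backward induction over histories can thus be performed depth first. It has depth $T$ and uses rationals of polynomial length.

For parts 2 and 3, apply Theorem 1 with $C=3$ and $\delta/3$. We may assume that $\tau$ is large.

Let $\Lambda$ be an integer with $\Lambda\ge3\tau^3(S+\tau^3)/\delta$. Replace each known row $p$ by a Dirichlet prior with parameters $\Lambda p(s')+1$. Give each uncertain row parameter $1+1/\Lambda$ on its two successors and $1/\Lambda$ elsewhere. After any history of length at most $\tau^3$ that is possible in the original instance, the two predictive distributions differ in total variation by at most $(S+\tau^3)/\Lambda$. By coupling, $J_T(\pi)$ changes by at most $\delta/3$ for every learner and every $T\le\tau^3$. This proves part 2.

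For part 3, take $\gamma=1-\tau^{-2}$. The discounted cost of $\pi$ equals $\sum_Tw_TJ_T(\pi)$, where $w_T=(1-\gamma)^2T\gamma^{T-1}$ is a probability distribution with mean at most $2\tau^2$. Its mass below $\tau$ is at most $\tau^{-2}$, and its mass above $\tau^3$ is at most $2/\tau$. These sum to at most $\delta/3$, so the gap on $[\tau,\tau^3]$ carries over. $\square$

In part 2, every transition probability is positive almost surely. Hardness therefore holds even when every stationary policy induces an ergodic chain, as assumed in the convergence theory of [34].

### 5.2 A Tight Bound on Coverage

In Theorem 1, the horizon $\tau^C$ is only a small power of $S$. We now reach $S^{1-\varepsilon}$, at the price of a stronger complexity assumption.

**Assumption 1.** No bounded-error randomized algorithm decides whether an $n$-vertex graph has a $k$-clique in time $f(k)\,n^{O(1)}$, for any computable $f$.

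This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$, and it follows from the randomized Exponential Time Hypothesis [11].

We need one property of random maps. Given $\sigma:[M]\times[n]\to[M]$, an integer $L$, and $Y\subseteq[M]$, let

$$
\Gamma(Y)=\big\{u\in[M]:\ |\{v\in[n]:\sigma(u,v)\in Y\}|\ge L\big\}.
$$

**Lemma 3.** *Let $L\ge8$, and let $n$ be sufficiently large in terms of $L$. With probability at least $9/10$, a uniformly random $\sigma$ satisfies*

$$
|\Gamma(Y)|\le2|Y|/L\quad\text{for all }Y\subseteq[M]\text{ with }|Y|\le M/n^5. \tag{3}
$$

*Proof.* The claim is trivial for $Y=\emptyset$. Fix $1\le y\le M/n^5$, and put $x=y/M$ and $w=\lceil2y/L\rceil$. For a fixed $Y$ of size $y$, the events $u\in\Gamma(Y)$ are independent, each with probability at most $(nx)^L$. The probability that some such $Y$ has $|\Gamma(Y)|\ge w$ is at most

$$
\binom My\binom Mw(nx)^{Lw}
\le\Big(\frac ex\Big)^{Lw/2}\Big(\frac{eL}x\Big)^w(nx)^{Lw}
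=\Big[\frac{eL}x\,(en^2x)^{L/2}\Big]^w.
$$

For $n\ge8$, the bound $x\le n^{-5}$ gives $en^2x\le\sqrt x$. The bracket is thus at most $eLx^{L/4-1}\le eL/n^5$. Each $w$ arises from at most $L$ values of $y$. The total failure probability is at most $L\sum_{w\ge1}(eL/n^5)^w$, which is below $1/10$ for large $n$. $\square$

**Theorem 2.** *Fix $\varepsilon,\delta\in(0,1/2)$. Under Assumption 1, no bounded-error randomized polynomial-time algorithm distinguishes $(S^\varepsilon,\delta)$-easy instances from $(S^\varepsilon,S^{1-\varepsilon},\delta)$-hard instances.*

*Proof.* We build a layered game from a graph. A clique lets the player restrict each layer to $k$ successors per position. Without a clique, many more successors are needed, and Lemma 3 prevents them from merging until they fill much of a layer.

*Parameters.* Let $c=\lceil238/\varepsilon\rceil$. Take a simple graph on $[n]$ and an integer $k\ge3$. By adding isolated vertices, we may assume that $n$ is a power of two and exceeds any required computable function of $k$. Set

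$$
Z=n^7,\qquad M=n^c,\qquad Q=n^{c-5},\qquad L=2k^c,\qquad \ell=\lceil\log_kn\rceil .
$$

Then $k^\ell\le kn$ and $(L/2)^\ell\ge M$. Draw $\sigma:[M]\times[n]\to[M]$ uniformly.

Let $\mathcal H$ be the Carter–Wegman family [6] of at most $4n^2$ maps $[n]\to[L^2]$. Two distinct vertices collide under a uniform member with probability at most $L^{-2}$. A uniform member is therefore injective on any fixed set of at most $L$ vertices with probability at least $1/2$.

*The game.* There are positions $(j,u)$ for $0\le j\le\ell$ and $u\in[M]$, and the root is $(0,1)$. From a position with $j<\ell$, play proceeds as follows.

1. Chance draws $\phi\in\mathcal H$ uniformly.
2. The player announces $(a_1,\dots,a_k)\in[L^2]^k$.
3. Chance draws a uniform pair $i<i'$ from $[k]$.
4. The player names an edge $(v,v')$ with $\phi(v)=a_i$ and $\phi(v')=a_{i'}$, or moves to reject.
5. Chance draws $w\in\{v,v'\}$ uniformly, and play moves to $(j+1,\sigma(u,w))$.

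At a terminal position $(\ell,u)$, the player selects a coin from a pool belonging to that position. Each pool is its own block.

Steps 1–5 use $O_k(n^4)\le n^5$ nodes per position, and paths have $O_k(\log^2n)<Z$ nodes. Since $B=n^{77}$, the instance satisfies

$$
n^c\le S\le n^{c+78}. \tag{4}
$$

The exponents in (4) do not depend on $k$.

*If there is a $k$-clique, the game is solvable.* Let its vertices be $v_1,\dots,v_k$. The player always announces $a_i=\phi(v_i)$ and names the edge $(v_i,v_{i'})$. The vertex $w$ is then uniform on the clique. At most $k^\ell\le Z$ terminal positions are reachable, each with probability at least $k^{-\ell}\ge1/Z$.

Request their pools, and select the received coin at each. The resulting strategy reaches at most $2k^\ell n^5\le Z$ nodes.

*If there is no $k$-clique and (3) holds, the game is $Q$-sound.* Let $Y_\ell\subseteq[M]$ be any set of size at most $Q$, and define $Y_j=\Gamma(Y_{j+1})$ for $j<\ell$. Repeated use of (3) gives

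$$
|Y_0|\le Q(2/L)^\ell<1,
$$

so $Y_0$ is empty.

Suppose play is at $(j,u)$ with $j<\ell$ and $u\notin Y_j$. The set $X=\{v:\sigma(u,v)\in Y_{j+1}\}$ has fewer than $L$ elements. With probability at least $1/2$, the map $\phi$ is injective on $X$.

In that case, each announced $a_i$ has at most one preimage in $X$. If every pair $i<i'$ could be answered by an edge inside $X$, these preimages would form a $k$-clique. Hence some pair cannot be answered in this way, and it is drawn with probability at least $1/k^2$. The player then rejects or names an edge with an endpoint outside $X$.

Thus, with probability at least $1/(4k^2)$, play reaches reject or a position $(j+1,u')$ with $u'\notin Y_{j+1}$. By induction, every strategy reaches reject or a terminal position outside $Y_\ell$ with probability at least

$$
(4k^2)^{-\ell}\ge k^{-4\ell}\ge(kn)^{-4}\ge1/Z. \tag{5}
$$

Taking $Y_\ell$ to index the opened pools proves soundness.

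*Completing the reduction.* By (2) and (4),

$$
\tau=n^{238}\le S^\varepsilon,\qquad S^{1-\varepsilon}\le n^{c+78-238}\le Q.
$$

For large $n$ we also have $5/Z\le\delta$. By Lemmas 1–3, a graph with a $k$-clique gives an $(S^\varepsilon,\delta)$-easy instance. A graph without one gives an $(S^\varepsilon,S^{1-\varepsilon},\delta)$-hard instance with probability at least $9/10$.

Including the padding, the reduction takes time $f(k)\,n^{O(c)}$ for a computable $f$. A polynomial-time distinguisher, with its error reduced by repetition, would contradict Assumption 1. $\square$

### 5.3 Consequences

The theorems concern the value of an instance. They also limit learners that never compute this value.

**Corollary 2.** *Fix a polynomial-time learner $\pi$ and $\delta\in(0,1/2)$.*

1. *Unless $\mathrm{PSPACE}=\mathrm{BPP}$, for every integer $C\ge1$ there are arbitrarily large $\tau$ and $(\tau,\delta)$-easy instances on which $J_{\tau^C}(\pi)>1-2\delta$.*
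2. *Let $\varepsilon\in(0,1/2)$, and let $T(S)\ge S^\varepsilon$ be polynomially bounded and computable in time polynomial in $S$. Under Assumption 1, there are arbitrarily large $(S^\varepsilon,\delta)$-easy instances on which*
$$
W_{T(S),\,S^{1-\varepsilon}}(\pi)<2\delta .
$$
*In particular, $J_{T(S)}(\pi)>1-2\delta$ if $T(S)\le S^{1-\varepsilon}$.*

*The instances can be taken from the reductions of Theorems 1 and 2, respectively.*

*Proof.* The interaction of $\pi$ with an instance can be simulated in polynomial time, up to negligible error, using the predictive probabilities in the proof of Corollary 1. If either assertion failed, the relevant quantity $W$ would be at least $2\delta$ on all sufficiently large easy instances produced by the reduction. It is at most $\delta$ on the hard ones. Averaging $O(\delta^{-2})$ simulations would distinguish the two cases. $\square$

Part 2 shows that additional time does not replace coverage. Even with a long polynomial horizon, the learner collects almost no zero-cost steps before it has visited $S^{1-\varepsilon}$ distinct states. On the same instance, another learner succeeds with occupancy entropy at most $\varepsilon\log S$.

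**Remark 2.** The exponent in Theorem 2 is tight on these instances. Under every policy, start is reached from any state in expected time at most $Z+D$. Each realized MDP is thus unichain, and the span of its optimal bias is at most $h=4Z^9=4n^{63}$.

Given such a bound, optimistic Q-learning [35] has regret $\widetilde O(h(SA)^{1/3}T^{2/3})$ with high probability in any weakly communicating MDP with $A$ actions, for $T\ge SA$. Here $A=2$ and $S^\varepsilon\ge n^{238}$, so its average regret at $T=\lceil S^{1+\varepsilon}\rceil$ is $\widetilde O(n^{63-238/3})=o(1)$. On an easy instance, the expected optimal long-run cost is at most $\delta$. This algorithm, which ignores the prior, therefore has $J_T\le\delta+o(1)$.

Our last consequence lies outside RL. Minimum Monotone Satisfying Assignment asks for the least number of true variables that satisfy a circuit of AND and OR gates. Let $N$ be the number of gates and variables. Hardness within a factor $N^{1/3-\varepsilon}$ was shown under a variant of the Dense versus Random conjecture [8]. An integrality gap of $N^{1-\varepsilon}$ is sketched in [9], and NP-hardness is known for subpolynomial factors [10].

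**Corollary 3.** *Under Assumption 1, for every $\varepsilon>0$, no randomized polynomial-time algorithm approximates Minimum Monotone Satisfying Assignment on circuits of unrestricted depth within a factor $N^{1-\varepsilon}$.*

*Proof.* Assume $\varepsilon<1/2$. In the game of Theorem 2, replace terminal positions by variables, choice nodes by OR gates, chance nodes by AND gates, and reject by false. Take the OR of the root with the AND of all variables, and eliminate constants. The circuit has $N\le n^{c+6}$.

A $k$-clique gives a satisfying assignment of weight at most $k^\ell\le n^2$. Suppose there is no $k$-clique and (3) holds. A satisfying assignment of weight at most $Q=n^{c-5}$ would give a strategy that always reaches one of its true terminal positions, contradicting (5). The gap therefore exceeds $n^{c-7}\ge N^{1-\varepsilon}$. $\square$

## 6 Conclusion

Independence of the priors does not make optimal exploration tractable in tabular MDPs, even approximately. Distinguishing nearly zero from nearly maximal Bayes-optimal cost is PSPACE-complete. Under Assumption 1, a polynomial-time learner may also have to visit $S^{1-\varepsilon}$ states where $S^\varepsilon$ suffice.

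Several questions remain. We have not shown that the tight exponent follows from PSPACE-hardness or NP-hardness alone. Our coverage lower bound counts distinct states and does not bound Shannon entropy from below. Finally, the reductions use highly structured known dynamics, and it would be useful to identify natural classes of dynamics on which an occupancy-based ratio does approximate the Bayes-optimal policy.
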